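# Degrees of Freedom of Gaussian ReLU Networks along a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the kinks of a deep ReLU network can be moved independently of one another. On an interval, an output with $R$ kinks has $2R+2$ spline coordinates. For Gaussian networks of fixed depth and proportionally growing widths, we determine all local relations among these coordinates. With probability tending to one, the relations are generated by lever identities, each stating that one kink is the center of mass of two others weighted by their slope jumps. The functional dimension, which is also the rank of the neural tangent kernel, is then exactly $2R+2$ minus the number of levers. Although the expected number of kinks grows linearly with the width, the number of levers converges without normalization to a compound Poisson law with explicit mean. Consequently, the law of the output has an absolutely continuous part and a singular part, and both keep positive mass in the wide limit.

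## 1. Introduction

On an interval, a ReLU network is a linear spline. A spline with $R$ kinks is described by an affine part, $R$ positions, and $R$ slope jumps. We study how many of these $2R+2$ coordinates a deep network can vary independently. As in Özkan and Hirsch [1], a *switch* is a point where a hidden preactivation changes sign, and a *kink* is a point where the slope of the output changes. The kinks are counted in [1] by attributing each one to the neuron that creates it. The output does not display this attribution, and our question is whether it leaves an exact trace.

Our first result identifies the trace. Suppose that a neuron switches twice, and that the only switch of another layer between these two points is a single switch of an earlier layer. The three kinks then satisfy a quadratic identity, and we call the configuration a *lever*. With probability tending to one, every nearby spline that respects the lever identities is realized by nearby parameters. Our second result gives the limit law of the number of levers. It is nondegenerate, so no width makes the kinks free with high probability, and yet only boundedly many degrees of freedom are lost.

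The number of kinks of a random network has been studied extensively. Hanin and Rolnick [2] bound its mean linearly in the number of neurons. Kogan, Jananthan and Kepner [3] compute an infinite-width crossing density, and [1] derives the layerwise intensities from the finite network. Chen, Gamst and Walker [4] compare random preactivations with integrated random walks. These works do not consider relations between kinks.

A second line of work concerns the functional dimension of Grigsby, Lindsey, Meyerhoff and Wu [5]. It is at most the number of parameters minus the number of hidden neurons. Grigsby, Lindsey and Rolnick [6] and Grillo and Montúfar [7] construct parameters attaining this bound for large classes of architectures, and [6] studies random parameters numerically. Bona-Pellissier, Malgouyres and Bachoc [8] show that the activation pattern determines the Jacobian rank almost everywhere, and relate the rank to the number of affine pieces for one hidden layer. Alexandr and Montúfar [9] pose the problem of describing the dependencies between affine pieces and exhibit determinantal ones. Finkel, Fu and Wu [10] connect the resulting varieties with the functional dimension.

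For scalar input, Daubechies et al. [11] realize arbitrary free-knot splines by specially built networks, while DeVore, Hanin and Petrova [12] note that dependencies must appear when there are very many kinks. The closest work is that of Plonka, Riebe and Kolomoitsev [13], who translate network parameters into spline coordinates. For two hidden layers, the lever identity follows from their Lemma 3.10 and formula (3.13), and we do not claim the identity itself as new.

What we add is that these identities are complete for a typical wide network of any fixed depth, together with their limit law. To our knowledge, the functional dimension of such a network on an interval was not known even to leading order. We determine it exactly.

Section 2 states the results, and Section 3 explains the mechanism and constructs the limit law. Section 4 evaluates the constants, and Section 5 discusses the scope. The appendices contain complete proofs.

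## 2. Model and main results

Fix $L\ge2$ and a compact interval $I$ of positive length. The hidden widths satisfy $N=\sum_\ell n_\ell\to\infty$ and $n_\ell/N\to\alpha_\ell>0$. With $n_0=1$ and $h_{0,1}(t)=t$, put

$$
z_{\ell,j}=b_{\ell,j}+\frac1{\sqrt{n_{\ell-1}}}\sum_iW_{\ell,ji}h_{\ell-1,i},\qquad h_{\ell,j}=(z_{\ell,j})_+,\qquad f_\theta=b_{\rm out}+\frac1{\sqrt{n_L}}\sum_ja_jh_{L,j}.
$$

The entries of the parameter vector $\theta$ are independent centered Gaussians with fixed positive variances. In layer $\ell$, the biases have variance $\beta_\ell$ and the weights have variance $\gamma_\ell$. Set $A_1=\beta_1$, $B_1=\gamma_1$, and

$$
A_\ell=\beta_\ell+\frac{\gamma_\ell A_{\ell-1}}2,\qquad B_\ell=\frac{\gamma_\ell B_{\ell-1}}2,\qquad c_\ell=\sqrt{\frac{A_\ell}{B_\ell}},\qquad \rho_\ell(t)=\frac{c_\ell}{\pi(c_\ell^2+t^2)}.
$$

Let $R_N$ be the number of kinks in the interior of $I$. By [1, Theorem 2.1], $\mathbb ER_N=\sum_\ell n_\ell\int_I\rho_\ell+o(N)$.

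### 2.1. Relations between kinks

A linear spline on $I$ with $R$ kinks has a unique representation

$$
f(t)=\kappa_0+\kappa_1t+\sum_{i=1}^RJ_i\,(t-t_i)_+,\qquad t_1<\dots<t_R,\quad J_i\neq0.
$$

These splines form an open set $\Sigma_R\subset\mathbb R^{2R+2}$. We also write $J(t_i)=J_i$. The *functional dimension* on $I$ and the *defect* are

$$
d_N=\dim\operatorname{span}\{\partial f_\theta/\partial\theta_i\}_i,\qquad \Delta_N=2R_N+2-d_N,
$$

where the span is taken in $L^2(I)$. Equivalently, $d_N$ is the rank of the neural tangent kernel $\langle\nabla_\theta f_\theta(s),\nabla_\theta f_\theta(t)\rangle$ as an operator on $L^2(I)$.

A *gap* of a neuron is an open interval between two of its consecutive switches in $I$. The preactivation cannot be affine on a gap, so every gap contains a switch of an earlier layer. A *hinge* is a gap containing exactly one such switch, called its *fulcrum*. A *lever* is a hinge containing no switch of a later layer. Let $\Lambda_N$ be the number of levers. As shown in Section 3.1, a lever $(x,y)$ with fulcrum $s$ satisfies

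$$
J(x)\,(s-x)=J(y)\,(y-s).\tag{2.1}
$$

The first theorem says that there are typically no other relations.

**Theorem 2.1 (Completeness of the lever identities).** *With probability tending to one, every switch is a kink and*

$$
d_N=2R_N+2-\Lambda_N .
$$

*Moreover, let $\mathcal M\subset\Sigma_{R_N}$ be defined by imposing (2.1) on the index triples of the levers. Then $\mathcal M$ is a manifold of codimension $\Lambda_N$, and near $\theta$ the map $\vartheta\mapsto f_\vartheta|_I$ is a submersion into $\mathcal M$. In particular, it maps every small neighborhood of $\theta$ onto a neighborhood of $f_\theta|_I$ in $\mathcal M$.*

### 2.2. The law of the defect

The second theorem shows that the defect neither vanishes nor grows with the width.

**Theorem 2.2 (Compound Poisson defect).** *As $N\to\infty$,*

$$
\Delta_N\ \Longrightarrow\ \sum_{m\ge1}mP_m,
$$

*where the $P_m$ are independent Poisson variables with the means $\lambda_m$ defined in (3.6). The limit has mean*

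$$
\lambda:=\sum_{m\ge1}m\lambda_m=\frac13\sum_{\ell=2}^L\frac{\alpha_\ell}{c_\ell}\int_I\frac{\sum_{k<\ell}c_k\,\rho_k(t)^2}{\sum_{k\ne\ell}\alpha_k\,\rho_k(t)}\,dt .\tag{2.2}
$$

*Furthermore, $\lambda_m>0$ for some $m\ge2$. Hence the limit is not Poisson, and $\lambda_*:=\sum_m\lambda_m$ lies in $(0,\lambda)$.*

The two theorems have consequences that can be stated in terms of the output alone.

**Corollary 2.3 (The trace of depth in the output).**

1. *Decompose the law of $f_\theta|_I$ with respect to Lebesgue measure on $\bigsqcup_R\Sigma_R$. The mass of the absolutely continuous part tends to $e^{-\lambda_*}\in(0,1)$.*
2. *With probability tending to one, the triples of kinks $x<s<y$ satisfying (2.1) are exactly the levers with their fulcra.*

Thus an identity (2.1) observed in the output shows that $x$ and $y$ were created by the same neuron and that $s$ was created in an earlier layer.

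**Remark 2.4 (Chords in higher dimension).** Consider input in $\mathbb R^d$, first-layer weights with law $N(0,\gamma_1I_d)$, and a chord $\{y+tv:t\in I\}$ with $|v|=1$ and $y\perp v$. The restriction is the model above with $\beta_1$ replaced by $\beta_1+\gamma_1|y|^2$, and the induced linear map of parameters is onto. All results therefore hold along the chord, with $c_\ell^2$ replaced by $c_\ell^2+|y|^2$.

## 3. Finite-network proof overview

The proofs combine a rank computation with a limit theorem for rare pairs of zeros. This section fixes the notation and records the formulas behind the limit. For a neuron $u$, let $\chi_u=\mathbf 1\{z_u>0\}$ be its gate. Let $\mathcal F_\ell$ be generated by the first $\ell$ layers.

### 3.1. Levers and frozen gates

We use the following almost sure facts from [1, Lemmas A.2 and A.3], valid on any compact interval. There are finitely many switches. Every zero of a preactivation lies inside an *inherited cell*, that is, a component of the complement of the earlier switches, and has nonzero slope. Distinct neurons have distinct switches. At a switch $x$ of $u$, the slope of the output jumps by

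$$
J(x)=D_u(x)\,|z_u'(x)|,
$$

where $D_u=\partial f_\theta/\partial h_u$ is computed with frozen gates. Finally, $D_u(x)\ne0$ if an active path joins $u$ to the output.

The function $D_u$ depends on the input only through the gates of later layers. On a lever of $u$ we therefore have $D_u(x)=D_u(y)$, and both sides of (2.1) equal $D_u(x)|z_u(s)|$.

To exclude further relations, we freeze all gates. The output becomes a polynomial in the parameters, and its generic Jacobian rank is at least its rank at any chosen point. That point need not be compatible with the gates. In Appendix A we choose one at which the Jacobian is block triangular.

### 3.2. Conditional Kac–Rice at a switch

For $u$ in layer $\ell$, write $z_u=\langle G_u,\Phi_\ell\rangle$, where the $G_u$ are independent standard Gaussian vectors and

$$
\Phi_\ell(t)=\big(\sqrt{\beta_\ell},\ \sqrt{\gamma_\ell/n_{\ell-1}}\;h_{\ell-1}(t)\big).
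$$

Let $\mathbb P_{x,w}$ be the law of $G_u$ given $\mathcal F_{\ell-1}$, $z_u(x)=0$ and $z_u'(x)=w$. Let $p_{\ell,x}(w)$ be the density of $(z_u(x),z_u'(x))$ at $(0,w)$ given $\mathcal F_{\ell-1}$. When these densities exist, every nonnegative measurable $\Psi$ satisfies

$$
\mathbb E\Big[\sum_{x\in I:\,z_u(x)=0}\Psi(x,G_u)\,\Big|\,\mathcal F_{\ell-1}\Big]=\int_I\int_{\mathbb R}|w|\,p_{\ell,x}(w)\,\mathbb E_{x,w}\Psi(x,G_u)\,dw\,dx.\tag{3.1}
$$

This is the weighted form of the formula in [1]. To obtain it, condition on the intercept and slope of $z_u$ on an inherited cell and substitute $(-xw,w)$ for this pair. The wide limit of $p_{\ell,x}$ is

$$
q_{\ell,x}(w)=\frac1{2\pi\sqrt{A_\ell B_\ell}}\exp\Big(-\frac{w^2}{2\pi B_\ell c_\ell\rho_\ell(x)}\Big),\qquad \int|w|\,q_{\ell,x}(w)\,dw=\rho_\ell(x).\tag{3.2}
$$

For a switch $s$ of a neuron $v$ in layer $k<\ell$, put $e_{\ell,s}=\sqrt{n_k}\,\partial\Phi_\ell(s)/\partial h_v$, with the gates frozen at $s$. The slope of $z_u$ jumps at $s$ by

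$$
\eta_{u,s}=n_k^{-1/2}\,|z_v'(s)|\,\langle G_u,e_{\ell,s}\rangle.\tag{3.3}
$$

These formulas suggest the scale of Theorem 2.2. A hinge requires a zero whose slope is reversed by a single jump, and is thus of order $N^{-1/2}$. Because of the factor $|w|$ in (3.1), a fraction of order $1/N$ of all zeros have such a slope.

### 3.3. Clusters of hinges

After a hinge, the value and slope of $z_u$ are still small, so further hinges may follow. We describe each cluster from its first member, as is customary for clustered rare events [14].

Fix $\ell\ge2$ and $x\in I$. For $k<\ell$, take independent Poisson processes of *knots* on $\mathbb R$ with rates $\alpha_k\rho_k(x)$. Give each knot of type $k$ an independent centered Laplace jump of variance

$$
\sigma_{k\ell}^2(x)=4\pi B_\ell\,c_k\,\rho_k(x)/\alpha_k .\tag{3.4}
$$

Let $Y_w$ be the linear spline with these knots and slope jumps and with $Y_w(0)=0$, $Y_w'(0)=w$. Its hinges are the intervals between consecutive zeros that contain exactly one knot. We will show that there are almost surely finitely many. Put $Q_{\ell,x}=\int|w|\,\mathbb P(Y_w\in\cdot)\,dw$.

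A *cluster* is a point of $I$ together with a finite nonempty list of intervals, so it is an element of $I\times\bigsqcup_{m\ge1}\mathbb R^{2m}$. Define a measure on clusters by

$$
\nu_\ell(\phi)=\frac{\alpha_\ell}{2\pi\sqrt{A_\ell B_\ell}}\int_IQ_{\ell,x}\big[\phi(x,\text{hinges of }Y);\ \text{the first hinge of $Y$ starts at }0\big]\,dx.\tag{3.5}
$$

To account for later layers, retain each hinge of length $y$ independently with probability $\exp(-y\sum_{k>\ell}\alpha_k\rho_k(x))$. The means in Theorem 2.2 are

$$
\lambda_m=\sum_{\ell=2}^L\int\mathbb P(\text{exactly $m$ hinges of $\zeta$ are retained})\,\nu_\ell(d\zeta).\tag{3.6}
$$

## 4. Explicit constants

For two hidden layers, (2.2) becomes

$$
\lambda=\frac{\alpha_2c_1}{3\alpha_1c_2}\int_I\rho_1(t)\,dt.
$$

There is then one type of knot and no thinning. Rescaling position and slope normalizes both the knot rate and the jump variance. Hence the ratios $\lambda_m/\lambda$ are absolute constants, independent of the variances, the widths and the interval.

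For $\beta_\ell=\gamma_\ell=1$ and $I=[-1,1]$, the setting simulated in [1], two hidden layers give $\lambda=\alpha_2/(6\sqrt3\,\alpha_1)$. With equal widths, the limiting probability that all spline coordinates are free lies strictly between $e^{-\lambda}\approx0.908$ and $1$. It tends to zero as $\alpha_2/\alpha_1\to\infty$.

Under He scaling, $\gamma_\ell=2$ and $\beta_\ell=\beta$, we have $c_\ell=c_1\sqrt\ell$ and $\rho_\ell\sim1/(\pi c_\ell)$ uniformly on $I$. For equal widths $n$, it follows that

$$
\lambda\sim\frac{|I|\sqrt L}{3\pi c_1}\sim\frac16\sum_{\ell=1}^L\int_I\rho_\ell\qquad(L\to\infty).
$$

In this iterated limit there is on average one relation per $6n$ kinks.

## 5. Discussion and limitations

A wide deep network has order $N^2$ parameters, but along a line it behaves locally like a free-knot spline, up to a bounded number of constraints. These constraints come from depth, since a network with one hidden layer has no gaps. In higher input dimension, layers can be recognized from the bending of activation boundaries [15]. Corollary 2.3 shows that some exact information of this kind survives on a single chord.

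The limit theorems concern fixed depth, a compact interval and Gaussian initialization. We prove no rate and no convergence of moments, and we have no closed form for $\lambda_*$. The rank computation in Proposition A.2 holds for Lebesgue-almost every parameter with a sparse switch pattern, but we do not show that training preserves sparsity. Some hypothesis of this kind is needed. For example, a network with one hidden layer in which every neuron switches in $I$ has no levers and only $2R+1$ degrees of freedom.

## Appendix A. Proof of Theorem 2.1: completeness

We reduce the theorem to an algebraic and a probabilistic proposition. We state both, deduce the theorem and its corollary, and then prove the first proposition. The second is proved in Appendix B.

**Definition A.1 (Sparse patterns).** Let $\mathcal N$ consist of the first $\lfloor N/\log N\rfloor$ neurons of layer one. A gap is *tight* if it contains fewer than two switches of neurons in $\mathcal N$. In particular, every hinge is tight. Let $T$ be the number of tight gaps and $T_u$ the union of the tight gaps of $u$. A neuron is *exceptional* if $T_u\ne\varnothing$, and *permanent* if $z_u>0$ on $I$. The switch pattern is *sparse* if the following hold.

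- **(S1)** Every layer has at least $2+|\mathcal N|+2T$ permanent neurons.
- **(S2)** For every $u$, no neuron outside the layer of $u$ has two switches in $T_u$.
- **(S3)** For every $u$, no exceptional neuron of an earlier layer has a switch in $T_u$.

**Proposition A.2 (Rank for sparse patterns).** *The conclusions of Theorem 2.1 hold for almost every $\theta$ with a sparse switch pattern.*

**Proposition A.3 (Sparsity at initialization).** *The switch pattern is sparse with probability tending to one.*

*Proof of Theorem 2.1.* The law of $\theta$ has a density, so the theorem follows from the two propositions. ∎

*Proof of Corollary 2.3.* Work on the event of Theorem 2.1. If $\Lambda_N>0$, the output lies in the Lebesgue-null set of splines satisfying (2.1) for some triple. If $\Lambda_N=0$, the realization map is locally a submersion into $\Sigma_{R_N}$. Preimages of null sets under submersions are null, so this part of the law is absolutely continuous. The absolutely continuous mass is therefore $\mathbb P(\Lambda_N=0)+o(1)$, which tends to $e^{-\lambda_*}$ by Theorem 2.2.

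For the second claim, group the kinks into chains by joining the two ends of each lever. The affine part, all positions, and one jump per chain are coordinates on $\mathcal M$. Any identity (2.1) is rational in these coordinates. If it holds identically, then $x$ and $y$ lie in one chain. If $r$ levers join them, $J(y)/J(x)$ is a quotient of two products of $r$ linear forms in the positions, and all $2r$ forms are pairwise nonproportional. This quotient equals $(s-x)/(y-s)$ only if $r=1$ and $s$ is the fulcrum. Every other triple satisfies (2.1) only on a null subset of $\mathcal M$, and hence with probability zero. ∎

*Proof of Proposition A.2.*

**Upper bound.** By (S1), an active path joins every switch to the output, so all switches are kinks. Almost surely the switches are simple, distinct and different from the endpoints of $I$. By induction over the layers, they depend smoothly on the parameters near $\theta$ and keep their order and their neurons. The spline coordinates thus define a smooth map $F$ with values in $\mathcal M$.

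The derivatives of a spline with respect to its coordinates are $1$, $t$, $(t-t_i)_+$ and $-J_i\mathbf 1\{t>t_i\}$. They are linearly independent, so $F$ has rank $d_N$ at $\theta$. Distinct levers have distinct right ends, and (2.1) can be solved from left to right for the jumps at these ends. Hence $\mathcal M$ is a manifold of dimension $2R_N+2-\Lambda_N$. It remains to show that $d_N$ is at least this number.

**Freezing the gates.** Keep the realized functions $\chi_u$. For an arbitrary parameter $\vartheta$, define $f^\vartheta$ by replacing each ReLU with multiplication by $\chi_u$. The intercepts and slopes of $f^\vartheta$ between consecutive switches are polynomials in $\vartheta$, and their Jacobian has rank $d_N$ at $\vartheta=\theta$.

These polynomials depend only on the finite sequence of gate vectors. There are countably many such sequences, and for each of them the rank is maximal outside a proper algebraic set; compare [8, Theorem 1]. For almost every $\theta$, it is therefore enough to bound the rank from below at one $\vartheta$ of our choice. We absorb the factors $n_\ell^{-1/2}$ into the weights.

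**Markers.** Assign *markers* to each gap of each neuron $u$ as follows.

- For a gap that is not tight, take two neurons of $\mathcal N$ that switch in it.
- For a lever, take the neuron of its fulcrum.
- Any other tight gap contains at least two switches of other layers, at least one of them from an earlier layer. Take the neurons of two such switches, including an earlier one. They are distinct by (S2).

**Choice of $\vartheta$.** A *wire* consists of one permanent neuron in each layer. Wires play the role of the source and collation channels in [11]. By (S1), there are enough disjoint wires for the following construction, in which every connection has weight one and all unspecified parameters are zero.

- An input wire carries $t$ through all layers. Using it, or the input itself, and a bias, give each switching neuron $u$ the preactivation $\psi_u(t)=t-\xi_u$, with distinct constants $\xi_u$.
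- An output wire collects the activations of all switching neurons and passes their sum to the output. Switching neurons of layer $L$ connect to the output directly.
- If $v$ marks a gap of a later neuron, a separate wire carries $\chi_v\psi_v$ from $v$ through all later layers. It is not connected to the output.
- If $v$ marks a gap of an earlier neuron, a separate wire runs from layer one into $v$. It carries the value zero.

At this parameter, $\partial f^\vartheta/\partial z_u=\chi_u$ for every switching neuron $u$. The output bias and the weight from the input wire to the output have derivatives $1$ and $t$. To each switching neuron $u$ we assign the further derivatives

$$
\chi_u,\qquad \chi_u\,t,\qquad \chi_u\chi_v\psi_v\ \ (v\text{ an earlier marker of }u),\qquad \chi_u\chi_v\psi_u\ \ (v\text{ a later marker of }u).\tag{A.1}
$$

The first two come from the bias of $u$ and its weight on $t$. The third comes from the weight joining the wire that leaves $v$ to $u$. The fourth comes from the weight joining $u$ to the wire that enters $v$. If $u$ and $v$ lie in adjacent layers, use the weight between them.

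**Triangular structure.** Describe a piecewise-affine function by its first piece and its *jumps*, the differences of the two affine pieces at each switch. Order the switching neurons by listing layer one, then the other nonexceptional neurons, and finally the exceptional neurons by decreasing layer. By (S3), every marker of $u$ precedes $u$. The functions (A.1) thus jump only at switches of $u$ and of preceding neurons. The rank is consequently at least $2+\sum_ur_u$, where $r_u$ is the rank of the jumps of (A.1) at the switches $x_1<\dots<x_m$ of $u$.

Write a function in (A.1) as $\chi_ug$, and let $g_i$ be the affine piece of $g$ at $x_i$. Its jump at $x_i$ is $\pm g_i$, with a sign independent of $g$. Use the coordinates $g_1$ and $g_{i+1}-g_i$, one difference for each gap.

The choices $g=1$ and $g=t$ span the first coordinate and have zero differences. A marker $v$ of a gap that is not tight switches only once. It gives the difference $\pm\psi_v$ at that gap and zero at all other gaps. By (S2), a marker $v$ of a tight gap gives zero at all other tight gaps. At its own gap it gives $\pm\psi_v$ if $v$ is earlier than $u$, and $\pm\psi_u$ otherwise.

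This system is again block triangular. Any two of the functions $\psi$ are linearly independent, so each lever contributes one dimension and each other gap contributes two. Hence $r_u$ equals $2m$ minus the number of levers of $u$. Summing over $u$ gives $d_N\ge2R_N+2-\Lambda_N$, so $F$ is a submersion into $\mathcal M$. ∎

## Appendix B. Proof of Proposition A.3: finite-width estimates

The proposition rests on two lemmas. The first controls the conditional covariances uniformly in the input, and the second bounds the expected number of further zeros of a neuron. We state them, derive the proposition, and then prove them.

From now on $N$ is large. The positive constants $c,C$ do not depend on $N$ and may change from line to line. The symbol $N^{o(1)}$ denotes a deterministic factor bounded by a power of $\log N$. Let $\tilde I$ be the set of points within distance $2|I|+1$ of $I$. On $\tilde I$ there are at most $(N+1)^L$ switches, because a neuron has at most one zero per inherited cell.

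**Lemma B.1 (Uniform regularity).** *There are events $\Omega_1\supset\dots\supset\Omega_{L+1}$, with $\Omega_\ell\in\mathcal F_{\ell-1}$ and $\mathbb P(\Omega_1)=1$, such that $\mathbb P(\Omega_{\ell+1}^c\mid\mathcal F_{\ell-1})=O(N^{-p})$ on $\Omega_\ell$ for every $p$. For $\ell\le L$, the following hold on $\tilde I$ with deterministic uniform errors.*

*(a) On $\Omega_\ell$, we have $(|\Phi_\ell|^2,\langle\Phi_\ell,\Phi_\ell'\rangle,|\Phi_\ell'|^2)(t)=(A_\ell+B_\ell t^2,B_\ell t,B_\ell)+o(1)$.*

*(b) On $\Omega_\ell$, every switch $s$ of a layer $k<\ell$ satisfies $|e_{\ell,s}|^2=2B_\ell/B_k+o(1)$. The inner products of $e_{\ell,s}$ with $\Phi_\ell(t)$, $\Phi_\ell'(t)$ and $e_{\ell,s'}$ are $o(1)$ whenever $t$ and $s'$ are within $N^{-1/2}$ of $s$ and $s'$ is a switch of another neuron.*

*(c) On $\Omega_{\ell+1}$, every $u$ in layer $\ell$ satisfies $|z_u'|\le\log N$ and $|\langle G_u,e_{\ell,s}\rangle|\le\log N$ for all $s$. Every interval of length $1/N$ contains at most $N^{o(1)}$ switches of the first $\ell$ layers.*

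By (a), on $\Omega_\ell$ we have $p_{\ell,x}(w)\le Ce^{-cw^2}$, and $p_{\ell,x}(w)\to q_{\ell,x}(w)$ uniformly. By (c) and (3.3), on $\Omega_{\ell+1}$ every $u$ in layer $\ell$ satisfies

$$
|z_u'(x)-z_u'(y)|\le N^{-1/2+o(1)}\,(1+N|x-y|).\tag{B.1}
$$

**Lemma B.2 (A second zero).** *Let $u$ belong to layer $\ell\ge2$.*

*(a) For $x_0\in I$ and $K\ge C$, the following holds on $\Omega_\ell$ outside an event of probability at most $Ce^{-cK}$. For all $x,y\in I$ with $|x-x_0|\le1/N$ and $|y-x|\ge K/N$,*

$$
\operatorname{Var}_{x,w}z_u(y)\ge c\,|y-x|^3 .\tag{B.2}
$$

*(b) Suppose that (B.2) holds for all $y$ in a finite union of intervals $U$. Let $X(y)$ be constant on inherited cells and, under $\mathbb P_{x,w}$, jointly Gaussian with $z_u$ or deterministic. Then*

$$
\mathbb E_{x,w}\#\{y\in U:z_u(y)=0,\ |z_u'(y)|\le|X(y)|\}\le C\int_U\frac{(\mathbb E_{x,w}X(y)^2)^{1/2}}{|y-x|^{3/2}}\,dy.\tag{B.3}
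$$

Let $\Omega_\ell^*\subset\Omega_\ell$ be the event that (B.2) holds whenever $|y-x|\ge N^{-1}\log^2N$, and put $\Omega_1^*=\Omega_1$. This event belongs to $\mathcal F_{\ell-1}$. A union bound over a grid of points $x_0$ gives $\mathbb P(\Omega_\ell^*)\to1$.

*Proof of Proposition A.3.* The first-layer switches are independent with density $\rho_1$. Hence the event $\Omega'\in\mathcal F_1$ that every open subinterval of $I$ of length $N^{-1}\log^3N$ contains two switches from $\mathcal N$ has probability tending to one.

The slopes at the two ends of a gap have opposite signs. By (B.1), on $\Omega'\cap\Omega_{\ell+1}$ both ends of every tight gap of layer $\ell$ therefore satisfy

$$
|z_u'|\le\omega:=N^{-1/2}(\log N)^{C_0},\tag{B.4}
$$

for a fixed $C_0\ge1$. Call a switch satisfying (B.4) *slow*. Below, conditional expectations for layer $\ell$ are evaluated on $\Omega_\ell^*$.

**Condition (S1).** By (3.1), the expected number of slow switches is at most $CN\omega^2=N^{o(1)}$. With probability tending to one, their number and $T$ are therefore at most $N^{o(1)}$. Lemma B.1(a) gives $\mathbb E[\sup_I|z_u-b_u|\mid\mathcal F_{\ell-1}]\le C$. Since $b_u$ is independent of $z_u-b_u$, each neuron is permanent with conditional probability at least $c$. By conditional independence, every layer has at least $cN$ permanent neurons with probability tending to one.

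**Condition (S2).** Put $\tau=N^2\omega^6\log N=N^{-1+o(1)}$. By (3.1) and (B.3) with $X=\omega$, the expected number of pairs of slow switches that belong to one neuron and are at least $\tau$ apart is at most

$$
CN\omega^2\cdot\omega\tau^{-1/2}=C(\log N)^{-1/2}.
$$

We may thus assume that every $T_u$ has diameter at most $\tau$. If $v$ switches twice in $T_u$, then (B.1) bounds its slope there by some $\omega'=N^{-1/2+o(1)}$, which we take larger than $\omega$. A failure of (S2) therefore produces two switches of different layers, within distance $\tau$, both with absolute slope at most $\omega'$. Apply (3.1) to the later layer and then to the earlier one. The expected number of such pairs is at most $C(N\omega'^2)^2\tau=N^{-1+o(1)}$.

**Condition (S3).** Let $\mathcal Z_\ell$ be the set of all switches of those neurons in layers $k<\ell$ that have a slow switch. It is $\mathcal F_{\ell-1}$-measurable. By Lemma B.1(c), with probability tending to one at most $N^{1/2+o(1)}$ of its points lie within $N^{-1/2}$ of a slow switch. By (3.1) and (B.3), the expected number of its other points is at most $CN\omega N^{1/4}$. Hence $|\mathcal Z_\ell|\le N^{3/4+o(1)}$ with probability tending to one.

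On this event, the conditional expected number of slow switches of layer $\ell$ within distance $\tau$ of $\mathcal Z_\ell$ is at most $C|\mathcal Z_\ell|N\omega^2\tau\le N^{-1/4+o(1)}$. A failure of (S3) would produce such a switch. ∎

*Proof of Lemma B.1.* For $\ell=1$, (a) is exact and (b) is empty. Suppose that $\Omega_\ell$ has been constructed, and condition on $\mathcal F_{\ell-1}$. Divide $\tilde I$ by a grid with spacings between $1/N$ and $2/N$. Let $\mathcal V$ consist of the values of $\Phi_\ell$ at the grid points, all values of $\Phi_\ell'$, and all vectors $e_{\ell,s}$. This is a family of polynomially many vectors of bounded norm. Define $\Omega_{\ell+1}\subset\Omega_\ell$ by three requirements.

1. At most $\log N$ neurons of layer $\ell$ switch in any one grid interval.
2. For all $u$ in layer $\ell$ and $g\in\mathcal V$, we have $|\langle G_u,g\rangle|\le\log N$.
3. For all grid points $t$ and $g,g'\in\mathcal V$,
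$$
\Big|\frac1{n_\ell}\sum_u\chi_u(t)\langle G_u,g\rangle\langle G_u,g'\rangle-\frac12\langle g,g'\rangle\Big|\le N^{-1/3}.
$$

Each requirement fails with probability $O(N^{-p})$ for every $p$. In the first, the count is binomial with bounded mean by (3.1). The second is a Gaussian tail bound. The third is Bernstein's inequality for independent subexponential summands, whose mean follows from the symmetry $G_u\mapsto-G_u$. Since a neuron has at most one zero per inherited cell, (c) follows by induction.

Now let $\ell<L$. Consider $\Phi_{\ell+1}(t)$, $\Phi_{\ell+1}'(t)$, or $e_{\ell+1,t}$ for a switch $t$ of a layer before $\ell$. The coordinate $u$ of this vector is $\sqrt{\gamma_{\ell+1}/n_\ell}\,\chi_u(t)\langle G_u,g\rangle$, where $g$ is the corresponding vector of layer $\ell$.

Moving $t$ by $O(N^{-1/2})$ changes at most $N^{1/2+o(1)}$ gates. Replacing $\Phi_\ell(t)$ by the nearest grid value changes $\langle G_u,\Phi_\ell(t)\rangle$ by $O(N^{-1}\log N)$. By requirements 2 and 3, every inner product in (a) and (b) is therefore multiplied by $\gamma_{\ell+1}/2$, up to $o(1)$. In addition, the bias coordinate adds $\beta_{\ell+1}$ to $|\Phi_{\ell+1}|^2$. This is the recursion for $A_\ell$ and $B_\ell$.

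Finally, for a switch $s$ of a neuron in layer $\ell$, the vector $e_{\ell+1,s}$ is $\sqrt{\gamma_{\ell+1}}$ times the coordinate vector of that neuron. Its squared norm is $2B_{\ell+1}/B_\ell$. It is orthogonal to the corresponding vectors of the other neurons of layer $\ell$, and its inner products with the vectors treated above are $O(N^{-1/2}\log N)$. ∎

*Proof of Lemma B.2.* **Part (a).** We find many neurons of layer $\ell-1$ that are inactive near $x_0$ and active at $y$. The two sides of $x_0$ are treated in the same way, so let $y>x_0$. Fix $\delta\in[(K-1)/N,|I|]$. Call a neuron $v$ of layer $k$ *rising* if

$$
\min_{y\in[x_0+\delta,\,x_0+2\delta]}\big(z_v(y)-z_v(x_0)\big)\ge\delta,\qquad |z_v(x_0)-b_v|\le M_k,\qquad \int_{x_0-1/N}^{x_0+1/N}|z_v'|\le\frac{M_k}N .
$$

The constants $M_k$ are chosen below. None of these conditions involves the bias $b_v$.

Suppose that an $\mathcal F_{k-1}$-measurable unit vector $e$ with zero bias coordinate satisfies

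$$
\langle e,\Phi_k(y)-\Phi_k(x_0)\rangle\ge c\delta\qquad\text{for }y\in[x_0+\delta,x_0+2\delta].\tag{B.5}
$$

For $k=1$, take $e=(0,1)$. Write $G_v=\xi e+G^\perp$ and $z^\perp=\langle G^\perp,\Phi_k\rangle$. On $\Omega_k$, Markov's inequality shows that with conditional probability at least $1/2$, the function $z^\perp$ satisfies the last two conditions with a constant $C$, and also $\int_{x_0}^{x_0+2\delta}|(z^\perp)'|\le C\delta$. If moreover $C+1\le c\xi\le C+2$, then $v$ is rising for a suitable $M_k$. Thus $v$ is rising with probability bounded below, uniformly in $x_0$, $\delta$ and $N$.

By independence of the bias, the same holds for the event that $v$ is rising and active at $x_0$. Except with probability $e^{-cN}$, a fixed fraction of layer $k$ has this property. The normalized indicator vector of these neurons then satisfies (B.5) in layer $k+1$.

Continue to layer $\ell-1$. There a neuron is rising and satisfies $z_v(x_0)\in[-\delta/2,-\delta/4]$ with conditional probability at least $c\delta$. Outside an event of total probability $Ce^{-cN\delta}$, there are at least $cN\delta$ such neurons. If $K>4M_{\ell-1}+1$, they are inactive on $[x_0-1/N,x_0+1/N]$. Their weights into $u$ are therefore independent of $(z_u(x),z_u'(x))$. They also satisfy $h_v(y)\ge\delta/2$, so $\operatorname{Var}_{x,w}z_u(y)\ge c\delta^3$ on $[x_0+\delta,x_0+2\delta]$. Summing the failure probabilities over $\delta=2^j(K-1)/N$ proves (a).

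**Part (b).** Since the variance is positive, $z_u$ almost surely has no zero in $U$ at an inherited switch or at an endpoint of $U$, and it does not vanish on a whole cell. The count in (B.3) is thus at most

$$
\liminf_{\varepsilon\to0}\frac1{2\varepsilon}\int_U\mathbf 1\{|z_u(y)|\le\varepsilon\}\,|X(y)|\,dy.
$$

For a Gaussian pair $(Z,X)$ with $\operatorname{Var}Z>0$, regression of $X$ on $Z$ gives, for all $a$,

$$
p_Z(a)\,\mathbb E[|X|\mid Z=a]\le C\,(\mathbb EX^2/\operatorname{Var}Z)^{1/2},
$$

because $(1+|r|)e^{-r^2/2}$ is bounded. Fatou's lemma and (B.2) give (B.3). ∎

## Appendix C. Proof of Theorem 2.2: the limit law

The proof has three inputs: convergence of the cluster intensity, a Poisson approximation on short intervals, and a first-moment identity for the limiting spline. We state them and deduce the theorem before proving them.

We use Le Cam's bound [16] in the following form. Suppose that each of $n$ independent identically distributed trials reports one point with probability $p$, and nothing otherwise. Then the reported points are within total variation distance $np^2$ of the Poisson process with the same intensity.

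If $u$ has a hinge, let $x_u$ be the left end of its first hinge. Let $\zeta_u$ be the cluster consisting of $x_u$ and the images of all hinges of $u$ under $t\mapsto N(t-x_u)$. For $u$ in layer $\ell$, put

$$
\nu_{\ell,N}(\phi)=n_\ell\,\mathbb E[\phi(\zeta_u);\ u\text{ has a hinge}\mid\mathcal F_{\ell-1}].
$$

**Proposition C.1 (Cluster intensity).** *For $x$ in the interior of $I$ and $w\ne0$, the spline $Y_w$ almost surely has finitely many hinges. The measure $\nu_\ell$ is finite, and $\nu_{\ell,N}(\phi)\to\nu_\ell(\phi)$ in probability for every bounded measurable $\phi$.*

**Lemma C.2 (Switches in short intervals).** *Fix $K$ and a layer $\ell\ge1$. Let $U\subset I$ be an $\mathcal F_{\ell-1}$-measurable finite union of intervals with $|U|\le K/N$. Call a switch of layer $\ell$ in $U$ clean if its neuron has no other switch in $U$ and no slow switch in $I$. Conditionally on $\mathcal F_{\ell-1}$ and uniformly on $\Omega_\ell^*$, the following hold.*

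*(a) The expected number of switches of layer $\ell$ in $U$ that are not clean is $o(1)$.*

*(b) The points $(x,z_u'(x))$, for switches $x\in U$ of layer $\ell$, are within total variation distance $o(1)$ of a Poisson process with intensity $\alpha_\ell N|w|q_{\ell,x}(w)\,dx\,dw$.*

**Lemma C.3 (Mean number of hinges).** *Let $x$ be in the interior of $I$, put $\mu=\sum_{k<\ell}\alpha_k\rho_k(x)$, and let $\mu'\ge0$. If $y_1,y_2,\dots$ are the lengths of the hinges of $Y$, then*

$$
Q_{\ell,x}\Big[\sum_ie^{-\mu'y_i};\ \text{the first hinge starts at }0\Big]=\frac{\sum_{k<\ell}\alpha_k\rho_k(x)\,\sigma_{k\ell}^2(x)}{6(\mu+\mu')}.
$$

*Moreover, $\nu_\ell$ gives positive mass to clusters with at least two hinges.*

*Proof of Theorem 2.2.* By Theorem 2.1, it suffices to treat $\Lambda_N$. After revealing $r$ layers, record the clusters of these layers. Label a hinge of layer $\ell$ as retained if it contains no switch of the layers $\ell+1,\dots,r$. We claim that this record converges in law to independent Poisson processes with intensities $\nu_2,\dots,\nu_r$, in which hinges are retained independently with probabilities $\exp(-y\sum_{\ell<k\le r}\alpha_k\rho_k(x))$.

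The record is empty for $r=1$. Assume the claim for $r-1$, and let $U$ be the union of all hinges recorded so far. The number of these hinges and the rescaled diameters of the clusters are bounded in probability. The limiting clusters have distinct locations, so the hinges are disjoint with probability tending to one. Outside an event of arbitrarily small probability, we may also assume that $|U|\le K/N$ for a fixed $K$.

Condition on $\mathcal F_{r-1}$. Let each neuron of layer $r$ report its cluster if it has a hinge. Otherwise let it report its clean switch in $U$, if it has one. On $\Omega'\cap\Omega_{r+1}$, hinges have slow ends by (B.4), so a neuron with a clean switch has no hinge. By Lemma C.2(a), the expected number of unreported switches in $U$ is therefore $o(1)$ on $\Omega'\cap\Omega_r^*$.

Le Cam's bound now approximates the reports by a Poisson process on the disjoint union of the cluster space and $U$. Its two parts are independent, with intensities $\nu_{r,N}$ and $\alpha_rN\rho_r(t)\,dt$. By Proposition C.1, the Laplace functional of the first part converges in probability to that of the Poisson process with intensity $\nu_r$. The second part misses the old hinges independently, with probabilities $\exp(-y\alpha_r\rho_r(x))+o(1)$. The limiting probabilities are continuous functions of the old record, which proves the claim for $r$.

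For $r=L$, the retained hinges are the levers. Grouping the clusters by their number of retained hinges gives the compound Poisson limit with means (3.6). Apply Lemma C.3 with $\mu'=\sum_{k>\ell}\alpha_k\rho_k(x)$. Together with (3.4) and (3.5), it gives

$$
\sum_mm\lambda_m=\sum_{\ell=2}^L\frac{\alpha_\ell}{2\pi\sqrt{A_\ell B_\ell}}\int_I\frac{4\pi B_\ell\sum_{k<\ell}c_k\rho_k(x)^2}{6\sum_{k\ne\ell}\alpha_k\rho_k(x)}\,dx,
$$

which is (2.2). All hinges of layer $L$ are retained, so the last assertion of Lemma C.3 gives $\lambda_m>0$ for some $m\ge2$. ∎

*Proof of Lemma C.2.* By (3.1), the expected number of switches in $U$ is bounded. The expected number whose slope $w$ satisfies $|w|\le N^{-1/20}$ or $|w|>\log N$ is $o(1)$. The contribution of $\Omega_{\ell+1}^c$ is also $o(1)$, since there are at most $(N+1)^L$ switches. This already proves (a) for $\ell=1$.

Let $\ell\ge2$ and consider one of the remaining switches $x$. It is not slow. By (B.1), the slope varies by at most $N^{-1/10+o(1)}$ within distance $N^{-3/5}$ of $x$, so there is no other zero in that range. Beyond it, use (B.3) with $X=z_u'$ on $U$ and with $X=\omega$ on $I$. The $\mathbb P_{x,w}$-probability of a distant zero in $U$ or a distant slow zero is at most

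$$
C(\log N)\,\frac KN\,N^{9/10}+C\omega N^{3/10}=o(1).
$$

Inserting this into (3.1) proves (a). Each neuron has at most one clean switch, and has one with probability $O(1/N)$. Le Cam's bound, (a), and the dominated convergence $p_{\ell,x}\to q_{\ell,x}$ give (b). ∎

*Proof of Proposition C.1.* Assume that $|\phi|\le1$, and work on $\Omega_\ell$. Apply (3.1) to the left end of the first hinge, and write the slope there as $w/\sqrt N$. This gives

$$
\nu_{\ell,N}(\phi)=\frac{n_\ell}N\int_I\int_{\mathbb R}|w|\,p_{\ell,x}(w/\sqrt N)\,H_N(x,w)\,dw\,dx,\tag{C.1}
$$

where $H_N(x,w)=\mathbb E_{x,w/\sqrt N}[\phi(\zeta_u);\ \text{the first hinge of $u$ starts at }x]$.

**Step 1: large slopes.** For $y\in I$, let $s(y)$ be the first switch in $I$ to the right of $y$ that belongs to a layer before $\ell$. Let $m(y)$ be the absolute slope of its neuron there. If there is no such switch, put $m(y)=\eta_{u,s(y)}=0$.

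If $s(y)=s$ belongs to $v$, then no first-layer neuron other than $v$ switches in $(y,s)$. This event has probability at most $e^{-cN(s-y)}$. It is $\mathcal F_1$-measurable, and it is independent of $G_v$ when $v$ is in layer one. Applying (3.1) to each $v$ yields

$$
\mathbb E[m(y)^4;\Omega_\ell]\le CN\int_0^\infty e^{-cNr}\,dr\le C.\tag{C.2}
$$

A hinge of $u$ starting at $y$ requires

$$
|z_u'(y)|\le|\eta_{u,s(y)}|.\tag{C.3}
$$

Under $\mathbb P_{x,w'}$, the vector $G_u$ has mean of norm at most $C|w'|$ and covariance at most the identity. By (3.3) and Lemma B.1(b), the Gaussian variable $\eta_{u,s(y)}$ therefore satisfies

$$
(\mathbb E_{x,w'}\,\eta_{u,s(y)}^2)^{1/2}\le CN^{-1/2}(1+|w'|)\,m(y).\tag{C.4}
$$

Take $y=x$ and use Markov's inequality with fourth moments. The factor $(1+|w'|)^4$ is absorbed by the Gaussian bound on $p_{\ell,x}$, and (C.2) gives

$$
\mathbb E\big[p_{\ell,x}(w/\sqrt N)\,|H_N(x,w)|;\Omega_\ell\big]\le C\min(1,w^{-4}).
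$$

Hence the range $|w|>M$ contributes at most $CM^{-2}$ to (C.1) in mean. The same bound holds in (3.5), because Laplace variables have finite fourth moments.

**Step 2: distant hinges.** Let $|w|\le M$. Let $O_K$ be the event that $u$ has a hinge not contained in the window $[x-2K/N,x+2K/N]$. Such a hinge either starts at distance at least $K/N$ from $x$ or covers $(x+K/N,x+2K/N)$.

In the second case, the covered interval contains at most one first-layer switch, which has probability at most $Ce^{-cK}$. In the first case, apply Lemma B.2 with $X(y)=\eta_{u,s(y)}$ and use (C.2)–(C.4). For $N\ge M^2$ we obtain

$$
\mathbb E\big[\mathbb P_{x,w/\sqrt N}(O_K);\Omega_\ell\big]\le Ce^{-cK}+CN^{-1/2}\int_{K/N}^\infty r^{-3/2}\,dr\le CK^{-1/2}.\tag{C.5}
$$

Define $H_N^K$ as $H_N$, but using only the hinges contained in the window. Then $\mathbb E[|H_N-H_N^K|;\Omega_\ell]\le CK^{-1/2}$.

**Step 3: the local limit.** Fix $w\neq0$ and an interior point $x$. Let $\Xi_N^x$ record, for every switch $s$ in the window of a neuron $v$ in a layer $k<\ell$, the position $N(s-x)$, the type $k$, and the mark $|z_v'(s)|$. Apply Lemma C.2 successively to the layers $1,\dots,\ell-1$, with $U$ the union of the windows around two distinct interior points $x$ and $x'$. It follows that $(\Xi_N^x,\Xi_N^{x'})$ converges in total variation to a pair of independent marked Poisson processes. With probability tending to one, all recorded switches belong to different neurons.

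By (3.2), type $k$ has limiting rate $\alpha_k\rho_k(x)$, and its squared marks are exponential with mean $2\pi B_kc_k\rho_k(x)$. By Lemma B.1(a) and (b), the Gaussian variables $\sqrt{N/n_k}\,\langle G_u,e_{\ell,s}\rangle$ are, under $\mathbb P_{x,w/\sqrt N}$, asymptotically centered and independent with variances $2B_\ell/(\alpha_kB_k)$. Their number is bounded in probability, so this approximation also holds in total variation.

The function $r\mapsto N^{3/2}z_u(x+r/N)$ has value $0$ and slope $w$ at the origin, and its slope jumps are $\sqrt N\eta_{u,s}$. A centered Gaussian variable with exponentially distributed variance has a Laplace law. By (3.3), the limiting jumps are thus Laplace with the variances (3.4), and the rescaled function converges to $Y_w$ in total variation on bounded intervals.

More precisely, $H_N^K(x,w)-h^K(x,w,\Xi_N^x)\to0$ in probability. Here $h^K$ is the corresponding expectation for $Y_w$ given its knots, types and marks, and it is bounded and measurable. The mean of $H_N^K(x,w)$ therefore converges, and its covariance with $H_N^K(x',w')$ tends to zero for $x\ne x'$. Also,

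$$
\frac{n_\ell}N\,p_{\ell,x}(w/\sqrt N)\to\frac{\alpha_\ell}{2\pi\sqrt{A_\ell B_\ell}}
$$

uniformly for $|w|\le M$. By bounded convergence, the integral (C.1), with $H_N^K$ in place of $H_N$ and restricted to $|w|\le M$, converges in $L^2$ to the corresponding truncation of (3.5).

**Step 4: removing the truncations.** Apply Step 3 with a larger constant $K'>K$. By (C.5), the probability that $Y_w$ has a hinge contained in $[-2K',2K']$ but not in $[-2K,2K]$ is at most $CK^{-1/2}$, for every $K'$. Hence $Y_w$ almost surely has finitely many hinges, and the window error for $Y_w$ is also at most $CK^{-1/2}$. Step 1 shows that $\nu_\ell$ is finite. Letting $N\to\infty$, then $K\to\infty$, and then $M\to\infty$ completes the proof. ∎

*Proof of Lemma C.3.* Keep the knots and jumps of $Y$, but distribute $(Y(0),Y'(0))$ according to Lebesgue measure on $\mathbb R^2$. Call the resulting $\sigma$-finite measure $\mathbb Q$. Given the knots and jumps, $(Y(r),Y'(r))$ is an affine image of $(Y(0),Y'(0))$ with determinant one. Hence $\mathbb Q$ is invariant under shifts. The substitution used for (3.1) gives

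$$
\mathbb Q\Big[\sum_{r\in[0,1):\,Y(r)=0}\Psi(Y(r+\cdot))\Big]=Q_{\ell,x}[\Psi].\tag{C.6}
$$

In particular, by Proposition C.1, $\mathbb Q$-almost every path has finitely many hinges.

For integers $j,j'$, sum $e^{-\mu'y_i}$ over the hinges starting in $[j',j'+1)$. Let $S(j,j')$ be the $\mathbb Q$-integral of this sum over the paths whose first hinge starts in $[j,j+1)$. It depends only on $j'-j$, so $\sum_{j'}S(0,j')=\sum_jS(j,0)$. By (C.6), this says that

$$
Q_{\ell,x}\Big[\sum_ie^{-\mu'y_i};\ \text{the first hinge starts at }0\Big]=Q_{\ell,x}\big[e^{-\mu'y};\ \text{a hinge starts at }0\big],\tag{C.7}
$$

where $y$ is the length of the hinge starting at $0$.

The first positive knot is at $a$ and has type $k$ with density $\alpha_k\rho_k(x)e^{-\mu a}$. Let $\eta$ be its jump. The interval $(0,a+b)$ is a hinge exactly when $w=-\eta b/(a+b)$ and there is no knot in $(a,a+b)$. Changing variables from $w$ to $b$ gives $|w|\,dw=\eta^2ab(a+b)^{-3}\,db$. The right side of (C.7) is therefore

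$$
\sum_{k<\ell}\alpha_k\rho_k(x)\,\sigma_{k\ell}^2(x)\int_0^\infty\!\!\int_0^\infty\frac{ab}{(a+b)^3}\,e^{-(\mu+\mu')(a+b)}\,da\,db .
$$

Since $\int_0^ya(y-a)\,da=y^3/6$, the double integral equals $1/(6(\mu+\mu'))$.

Identity (C.7) remains valid when both sides are restricted to the shift-invariant event that $Y$ has at least two hinges. The jumps have full support, so with positive probability $Y_w$ has a zero between its first and second positive knots and another between its second and third. The restricted right side is thus positive, which proves the last assertion. ∎
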